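\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{An Infinite Hierarchy of Divergences from Model Adequacy Tests
and the Classification of Its Members}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tubular model adequacy tests turn one divergence into another. Ghosh and Basu solved the underlying
optimization problem for the $S$-divergences and obtained a three parameter superfamily. They asked which
of its members coincide, and for how long the construction keeps producing larger families.
We solve the problem for arbitrary smooth convex homogeneous divergences, so that the construction can be
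repeated, and prove that it never terminates: $k$ rounds give a family of dimension exactly $k+2$.
We determine all coincidences, both within and across rounds. They follow from four explicit rules,
one of which is new and first appears in the third round. We also give a necessary and sufficient condition
for an infinite sequence of rounds to converge to the $S$-Hellinger distance.
\end{abstract}

\section{Introduction and Preliminaries}\label{SEC:intro}

Density-based divergences are a standard source of estimators that are efficient at the model and stable
under contamination. The subject has grown through successively larger parametric families, among them the
power divergences of \cite{CR}, the density power divergences of \cite{BHHJ}, the generalized
Kullback--Leibler (GKL) divergences of \cite{PB} and the $S$-divergences of \cite{GHMBP}.
These families can all be reached by one variational principle, which comes from testing model adequacy.

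A model adequacy test (MAT) asks whether the true density $g$ lies in a tube of radius $c$ around the model
\citep{HL,LL}. Suppose that the tube around a model density $f$ is defined by a divergence $D_2$, and that
distance to the tube is measured by a divergence $D_1$. The test then rests on the problem
\begin{equation}\label{EQ:MAT}
\min_p D_1(g,p)\quad\mbox{subject to}\quad D_2(p,f)\le c .
\end{equation}
Its Lagrangian form
\begin{equation}\label{EQ:Lag}
\frac1{\tau\bar\tau}\min_p\left[\tau D_1(g,p)+\bar\tau D_2(p,f)\right],\qquad 0<\tau<1,
\end{equation}
is a new measure of discrepancy between $g$ and $f$. Throughout, $\bar\tau=1-\tau$, $\bar a=1-a$, and so on.
Usually $D_2$ is the adjoint of $D_1$, that is, $D_2(p,f)=D_1(f,p)$. The two Kullback--Leibler divergences
then lead to the GKL family and to power divergences \citep{PB,LL}.

For $x,y>0$ and $a\in\mathbb R$, put
$$
s_a(x,y)=\frac{ax+\bar a y-x^ay^{\bar a}}{a\bar a},\qquad
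s_1(x,y)=s_0(y,x)=x\log\frac xy-x+y .
$$
With $\alpha\in[0,1)$ and $a=(1+\gamma)/(1+\alpha)$, the $S$-divergence with parameters
$(\alpha,\frac{\gamma}{1-\alpha})$ is $\frac1{1+\alpha}\int s_a(g^{1+\alpha},f^{1+\alpha})\,d\mu$, where $\mu$
is the dominating measure. We keep this name for $\alpha=1$.
The main theorem of \citet[Theorem 3.1 in the arXiv version]{GB} takes this divergence as $D_1$ and its adjoint as $D_2$.
It states that (\ref{EQ:MAT}) is solved by a power mean
\begin{equation}\label{EQ:mean}
p=\left[\tau g^{1+\gamma}+\bar\tau f^{1+\gamma}\right]^{1/(1+\gamma)},
\end{equation}
and (\ref{EQ:Lag}) becomes their generalized $S$-divergence (GSD) $Q_{(\alpha,\gamma,\tau)}(g,f)$.
For $g\ne f$ the function (\ref{EQ:mean}) has unit mass only if $\gamma=0$. Their result therefore concerns
minimization over positive measurable functions $p$ of arbitrary mass, and we use the same convention.

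\cite{GB} left two questions open. They noticed that some GSD parameters give the same divergence, and asked for
a description of the distinct members. They also asked how long the process can go on generating larger families.
The difficulty is that the $k$-th round involves a minimization over $2^k-1$ variables, for which no closed form
is available in general.

The same operation has been studied elsewhere as an information radius \citep{Sibson,Nielsen} and as a marginal
perspective function \citep{LMS}. The closest work on its iteration that we know is \cite{DP}, which treats
$\tau=1/2$. It shows that a fixed point whose square root is a metric must be a multiple of the squared Hellinger distance,
and obtains convergence results under additional assumptions. To our knowledge, neither of the two questions has been answered.

We answer both. Section \ref{SEC:general} solves (\ref{EQ:MAT}) in a class of divergences that is closed under
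(\ref{EQ:Lag}). Section \ref{SEC:family} introduces the iterated families and states our main result,
Theorem \ref{THM:main}, which is proved in Section \ref{SEC:proof}. Infinite iteration is treated in Section
\ref{SEC:limit}, the estimating equations in Section \ref{SEC:est}, and Section \ref{SEC:conclusion} concludes.
Our contributions are the following.
\begin{itemize}
\item We extend the solution of the MAT problem from adjoint pairs of $S$-divergences to any two smooth convex
homogeneous divergences of the same degree.
\item We prove that every round enlarges the family, and raises its dimension by exactly one.
The $S$-divergences and the GSD are the first two levels of this hierarchy.
\item We decide exactly when two members of the hierarchy are equal, whatever their levels.
\item We characterize convergence to the $S$-Hellinger distance under arbitrary weights. An example shows that the smoothness
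assumption cannot be omitted, and settles a question of \cite{DP}.
\end{itemize}

\section{Model Adequacy Tests based on General Homogeneous Divergences}\label{SEC:general}

By a \emph{cost} we mean a function $d(x,y)=y\phi(x/y)$, $x,y>0$, where $\phi\in C^2(0,\infty)$, $\phi''>0$ and
$\phi(1)=\phi'(1)=0$. Its \emph{weight} is $1/\phi''(1)$. The adjoint $d^*(x,y)=d(y,x)$ is a cost of the same weight.
Each $s_a$ is a cost of weight one, and $s_a^*=s_{\bar a}$. We define $d(x,0)$ and $d(0,y)$ as limits in $(0,\infty]$, and
put $d(0,0)=0$. For $\alpha\in[0,1]$,
$$
D_{\alpha,d}(g,f)=\frac1{1+\alpha}\int d(g^{1+\alpha},f^{1+\alpha})\,d\mu
$$
is non-negative and vanishes only when $g=f$ almost everywhere.

It is convenient to describe a cost through its partial derivatives. With $t=x/y$, these are
$$
u_d(t)=\partial_xd=\phi'(t),\qquad v_d(t)=-\partial_yd=t\phi'(t)-\phi(t).
$$
Both vanish at $t=1$ and have positive derivatives. Let $h_d=v_d\circ u_d^{-1}$, defined on the open interval
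$I_d=u_d((0,\infty))$. This is the convex conjugate of $\phi$, and we call it the \emph{conjugate} of $d$.
Since $h_d'(u_d(t))=t$, it determines $d$. Also $h_d(0)=0$, $h_d'(0)=1$, and $h_d''(0)$ is the weight.
Directly from the definitions,
\begin{equation}\label{EQ:rules}
h_{d/w}(u)=h_d(wu)/w\quad(w>0),\qquad h_{d^*}(u)=-h_d^{-1}(-u).
\end{equation}
For two costs define the associative product
$$
(d_1\diamond d_2)(x,y)=\inf_{z>0}\left[d_1(x,z)+d_2(z,y)\right].
$$
The next lemma is a smooth, one-dimensional instance of the duality for products of convex bifunctions
\citep[Section 38]{Rock}; a related dual formula appears in \cite{LMS}. We write $u_i,v_i,h_i$ for the functions attached to $d_i$.

\begin{lemma}\label{LEM:comp}
The infimum is attained only at the unique root $z$ of $v_1(x/z)=u_2(z/y)$. This root lies strictly between $x$ and $y$ if $x\ne y$,
and equals $x$ otherwise. The function $d_1\diamond d_2$ is a cost, with conjugate $h_2\circ h_1$ on
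$\{u\in I_{d_1}:h_1(u)\in I_{d_2}\}$. Its weight is the sum of the two weights.
\end{lemma}

\begin{proof}
The derivative of the objective in $z$ is $u_2(z/y)-v_1(x/z)$. It has a positive derivative, and it changes sign between $x$ and $y$
(or vanishes at $x=y$). This proves the assertions about $z$.

By the implicit function theorem, $t_1=x/z$ and $t_2=z/y$ are $C^1$ functions of $t=x/y$.
The equation $v_1(t_1)=u_2(t_2)$ shows that $t_1'$ and $t_2'$ have the same sign, which is positive because $t_1t_2=t$.
By stationarity in $z$, the function $d=d_1\diamond d_2$ has $\partial_xd=u_1(t_1)$ and $-\partial_yd=v_2(t_2)$.
Hence $d$ is a cost, and
$$
v_d(t)=h_2(u_2(t_2))=h_2(v_1(t_1))=h_2(h_1(u_d(t))).
$$
Conversely, any $u\in I_{d_1}$ with $h_1(u)\in I_{d_2}$ equals $u_d(t_1t_2)$ for $t_1=u_1^{-1}(u)$ and $t_2=u_2^{-1}(h_1(u))$.
Differentiating twice at zero shows that the weights add.
\end{proof}

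We can now solve the MAT problem. The two divergences need not be adjoint.

\begin{theorem}\label{THM:MAT}
Let $D_i=D_{\alpha,d_i}$ for costs $d_1,d_2$. Let $g,f$ be positive densities such that $D_1(g,p)+D_2(p,f)<\infty$ for some $p$,
and let $0<c<D_2(g,f)$. For $\tau\in(0,1)$, define $p_\tau$ pointwise by
\begin{equation}\label{EQ:ptau}
\tau\,v_1\big((g/p_\tau)^{1+\alpha}\big)=\bar\tau\,u_2\big((p_\tau/f)^{1+\alpha}\big).
\end{equation}
\begin{enumerate}
\item For each $\tau$, the minimum in (\ref{EQ:Lag}) is attained only at $p_\tau$, up to null sets.
The quantity (\ref{EQ:Lag}) equals $D_{\alpha,d}(g,f)$, where $d=(d_1/\bar\tau)\diamond(d_2/\tau)$ is the cost with conjugate
$h_d(u)=\frac1\tau h_2\big(\frac{\tau}{\bar\tau}h_1(\bar\tau u)\big)$.
\item Exactly one $\tau$ satisfies $D_2(p_\tau,f)=c$. For this $\tau$, the function $p_\tau$ is the unique solution of (\ref{EQ:MAT}), up to null sets.
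\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 follows by applying Lemma \ref{LEM:comp} and (\ref{EQ:rules}) at each point, since the minimum is finite.
In particular $D_2(p_\tau,f)<\infty$ for every $\tau$.

Write $x,y,z$ for $g^{1+\alpha},f^{1+\alpha},p_\tau^{1+\alpha}$. Where $x\ne y$, equation (\ref{EQ:ptau}) reads
$\tau/\bar\tau=u_2(z/y)/v_1(x/z)$. The right side increases strictly and continuously from $0$ to $\infty$ as $z$ moves from $y$ to $x$.
So $d_2(z,y)$ increases strictly and continuously with $\tau$, from $0$ to $d_2(x,y)$.
By dominated and monotone convergence, $\tau\mapsto D_2(p_\tau,f)$ is an increasing bijection of $(0,1)$ onto $(0,D_2(g,f))$.
For the $\tau$ that gives the value $c$, every feasible $p$ satisfies
$$
\tau D_1(g,p)+\bar\tau c\ \ge\ \tau D_1(g,p)+\bar\tau D_2(p,f)\ \ge\ \tau D_1(g,p_\tau)+\bar\tau c .
$$
By Part 1, equality forces $p=p_\tau$ almost everywhere.
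\end{proof}

For $d_1=s_a$ and $d_2=s_{\bar a}$, equation (\ref{EQ:ptau}) becomes $z^a=\tau x^a+\bar\tau y^a$, or $z=x^\tau y^{\bar\tau}$ when $a=0$.
We thus recover (\ref{EQ:mean}) and the GSD. Since the output of Theorem \ref{THM:MAT} is again an admissible input, it can be used
to build the next test.

\section{The Iterated $S$-Divergence Families and Their Distinct Members}\label{SEC:family}

One round of the construction, with an adjoint pair, replaces a cost $d$ by
$$
M_\tau d=(d/\bar\tau)\diamond(d^*/\tau),\qquad 0<\tau<1 .
$$
This preserves the weight. As for the GSD, we include the limiting cases $M_0d=d$ and $M_1d=d^*$.
To the \emph{list} $[a;\tau_1,\ldots,\tau_k]$ we attach the cost $M_{\tau_k}\cdots M_{\tau_1}s_a$, denoted by the same symbol. Let
$$
\mathcal D_k=\left\{D_{\alpha,d}\ :\ d=[a;\tau_1,\ldots,\tau_k],\ \ a\in\mathbb R,\ \ \alpha,\tau_1,\ldots,\tau_k\in[0,1]\right\}.
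$$
Then $\mathcal D_0$ is the $S$-divergence family, $\mathcal D_1$ is the GSD family, and $\mathcal D_k\subseteq\mathcal D_{k+1}$.

Table \ref{TAB:rules} gives four rules that shorten a list without changing its cost.
Rules (R1)--(R3) correspond to special cases recorded by \cite{GB}. Rule (R4) cannot be seen before the third round.
For $\alpha=0$ it says that two symmetric rounds applied to ${\rm GKL}_\tau$ have the same effect as one symmetric round applied to
${\rm GKL}_{(1+\tau)/2}$.

\begin{table}[h]
\centering
\caption{Reduction rules. In (R1), $e$ is either $a$ or one of the $\tau_i$.}\label{TAB:rules}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}\hline
Rule & List & Shorter list with the same cost\\\hline\hline
(R1) & $[\ldots,e,0,\ldots]$ & $[\ldots,e,\ldots]$\\
     & $[\ldots,e,1,\ldots]$ & $[\ldots,\bar e,\ldots]$\\\hline
(R2) & $[0;\tau_1,\tau_2,\ldots]$ & $[\tau_1;\tau_2,\ldots]$\\\hline
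(R3) & $[\frac12;\tau_1,\ldots]$ & $[\frac12]$\\\hline
(R4) & $[1;\tau_1,\frac12,\frac12,\tau_4,\ldots]$ & $[1;\frac{1+\tau_1}2,\frac12,\tau_4,\ldots]$\\\hline
\end{tabular}
\end{table}

Call a list \emph{reduced} if no rule applies. Thus every list with $k=0$ is reduced. A list with $k\ge1$ is reduced when all
$\tau_i\in(0,1)$, $a\notin\{0,\frac12\}$ and, if $k\ge3$, $(a,\tau_2,\tau_3)\ne(1,\frac12,\frac12)$.
Any list becomes reduced after at most $k$ applications of the rules. Our main result is that there are no other identities.

\begin{theorem}\label{THM:main}
Rules (R1)--(R4) preserve the cost. Conversely, let $d,d'$ be the costs of two reduced lists, of any lengths, and let $\alpha,\alpha'\in[0,1]$.
Suppose that $D_{\alpha,d}$ is a constant multiple of $D_{\alpha',d'}$ on all pairs of positive probability vectors on a two-point space,
with counting measure. Then $\alpha=\alpha'$ and the two lists are identical.
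\end{theorem}

Taking lists with $k\le 1$ answers the first question of \cite{GB}.

\begin{corollary}
The divergences $Q_{(\alpha,\gamma,\tau)}$ with $0<\tau<1$ and $\gamma\notin\{-1,\frac{\alpha-1}2\}$ are pairwise distinct, and none of them is an
$S$-divergence. Every other GSD is an $S$-divergence with the same $\alpha$. Its cost is $s_a$ if $\tau=0$, $s_{\bar a}$ if $\tau=1$,
$s_\tau$ if $\gamma=-1$, and $s_{1/2}$ if $\gamma=\frac{\alpha-1}2$. Two of these coincide exactly when $\alpha$ and the subscript agree.
\end{corollary}

For the second question, identify a member of $\mathcal D_k$ with the pair $(\alpha,d)$, and give the costs the topology of locally uniform convergence
on $(0,\infty)^2$.

\begin{corollary}
We have $\mathcal D_0\subsetneq\mathcal D_1\subsetneq\mathcal D_2\subsetneq\cdots$. For $k\ge1$, the list $[a;\tau_1,\ldots,\tau_k]$ gives a divergence outside
$\mathcal D_{k-1}$ if and only if it is reduced. The topological dimension of $\mathcal D_k$ is $k+2$.
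\end{corollary}

\begin{proof}
The first two assertions are immediate from the theorem. On reduced lists of a given length the cost depends continuously on the parameters,
since it is the minimum of a jointly continuous function over intermediate points between $x$ and $y$.
For each $j\le k$, the vectors $(\alpha,a,\tau_1,\ldots,\tau_j)$ with a reduced list form a $\sigma$-compact subset of $\mathbb R^{j+2}$ that contains a cube.
By the theorem, each compact piece is mapped homeomorphically into $\mathcal D_k$. The cube for $j=k$ gives the lower bound.
The upper bound holds because a separable metric space covered by countably many closed sets of dimension at most $n$ has dimension at most $n$
\citep[Theorem III.2]{HW}.
\end{proof}

\section{Proof of the Classification}\label{SEC:proof}

By Lemma \ref{LEM:comp}, the conjugate of $[a;\tau_1,\ldots,\tau_k]$ is a composition of $2^k$ elementary functions.
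We show that these factors can be recovered from the singularities of the composition.

\subsection{Words and the Reduction Rules}

Let the \emph{letter} $(a,w)$, of \emph{index} $a$ and weight $w>0$, stand for the cost $s_a/w$. For $a\ne0,1$ it has
$u_d(t)=(1-t^{-\bar a})/(\bar aw)$ and $v_d(t)=(t^a-1)/(aw)$. Hence
\begin{equation}\label{EQ:letter}
h_{(a,w)}(u)=\frac{(1-\bar awu)^{-a/\bar a}-1}{aw},\quad
h_{(1,w)}(u)=\frac{e^{wu}-1}{w},\quad
h_{(0,w)}(u)=-\frac{\log(1-wu)}{w},
\end{equation}
in each case on $\{u:\bar awu<1\}$. A \emph{word} $W$ is a finite string of letters, and stands for their $\diamond$-product.
Its conjugate $h_W$ is the composition of the maps (\ref{EQ:letter}), with the leftmost letter acting first. For the empty word, $h_W$ is the identity.

Let $\lambda W$ be $W$ with all weights multiplied by $\lambda$. Let $W^*$ be $W$ reversed, with each index $a$ replaced by $\bar a$. Then
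\begin{equation}\label{EQ:fold}
M_\tau W=(\bar\tau W)(\tau W^*),\qquad 0<\tau<1.
\end{equation}
Composing the maps (\ref{EQ:letter}) gives two identities between costs:
\begin{equation}\label{EQ:merge}
(0,w)(1,w')=\Big(\frac{w'}{w+w'},\,w+w'\Big),\qquad (\tfrac12,w)(\tfrac12,w')=(\tfrac12,w+w').
\end{equation}
They prove (R2) and (R3). Rule (R1) follows from $s_a^*=s_{\bar a}$ and $(M_\tau d)^*=M_{\bar\tau}d$. Finally, (\ref{EQ:fold}) and (\ref{EQ:merge}) give
$$
[1;\tau,\tfrac12]=(1,\tfrac{\bar\tau}2)(\tfrac12,\tau)(0,\tfrac{\bar\tau}2),\qquad
[1;\tau,\tfrac12,\tfrac12]=(1,\tfrac{\bar\tau}4)(\tfrac12,\tfrac{1+\tau}2)(0,\tfrac{\bar\tau}4),
$$
where letters of weight zero are omitted if $\tau\in\{0,1\}$. This proves (R4).

We shall use two simple facts about an equality $h_W=h_{W'}$ near zero. The words have the same total weight, namely $h_W''(0)$.
Also, a common initial or final segment can be cancelled, because every factor is locally invertible.

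\subsection{Indices inside the Unit Interval}

If all indices of $W$ lie in $[0,1]$, then $h_W$ is real analytic on $(-\infty,0]$, has positive derivative, and maps this half-line into itself.
For such words, equality of the conjugates near zero implies equality on the half-line.

\begin{proposition}\label{PROP:inner}
Let $W,W'$ have all indices in $(0,1)$, and suppose that neither has two adjacent letters of index $\frac12$.
If $h_W=h_{W'}$ near zero, then $W$ and $W'$ are the same word.
\end{proposition}

\begin{proof}
Consider any word $W=(a,w)V$ with indices in $(0,1)$, and put $r=a/\bar a$ and $\ell=1/(\bar aw)$. By (\ref{EQ:letter}),
\begin{equation}\label{EQ:peel}
h_W(u)=R\big((\ell-u)^{-r}\big),\qquad R(z)=h_V(\kappa z-\beta),
\end{equation}
for constants $\kappa,\beta>0$. The function $R$ is analytic, with $R'>0$, on a neighbourhood of $(-\infty,0]$.
Therefore $h_W(u)-h_W(-\infty)\sim R'(0)|u|^{-r}$ as $u\to-\infty$, and $h_W$ determines the first index.

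Suppose that $W\ne W'$, and cancel their longest common initial segment. Both remainders are non-empty, since their total weights agree.
So we may assume that $W=(a,w)V$ and $W'=(a,w')V'$ with $w\ne w'$.

If $a=\frac12$, say with $w<w'$, we cancel $(\frac12,w)$ using (\ref{EQ:merge}). Then $V$ has the same conjugate as $(\frac12,w'-w)V'$.
So $V$ begins with index $\frac12$, contrary to the hypothesis.

Now let $a\ne\frac12$, so that $r\ne1$. Let $\tilde R,\tilde\ell$ correspond to $W'$ in (\ref{EQ:peel}), and put $\delta=\tilde\ell-\ell\ne0$. For small $z>0$,
\begin{equation}\label{EQ:psi}
R(z)=\tilde R(\psi(z)),\qquad \psi(z)=z(1+\delta z^{1/r})^{-r}.
\end{equation}
Thus $\psi=\tilde R^{-1}\circ R$ extends analytically across zero. As $\psi(z)-z\sim-r\delta z^{1+1/r}$, the number $n=1/r$ is an integer, and $n\ge2$.

Exchanging $W$ and $W'$ changes the sign of $\delta$, so we may assume that $(-1)^n\delta>0$.
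Then $\psi(z)=z(1+\delta z^n)^{-1/n}$ is analytic on $(-\infty,0]$ and equals $-(|\delta|+|z|^{-n})^{-1/n}$ for $z<0$.
The identity (\ref{EQ:psi}) continues to all $z<0$, and yields
\begin{equation}\label{EQ:exp1}
R(z)=C_0+C_1|z|^{-n}+O(|z|^{-2n}),\qquad z\to-\infty,\quad C_1\ne0 .
\end{equation}
In particular $R$ is not affine, so $V$ is non-empty. Applying (\ref{EQ:peel}) to $V$ gives
$$
R(z)=R_2\big((\ell_2+\beta+\kappa|z|)^{-r_2}\big),\qquad z<0,
$$
where $\ell_2,r_2>0$ and $R_2$ is analytic at zero with $R_2'(0)>0$. Comparison with (\ref{EQ:exp1}) forces $r_2=n$.
Since $\ell_2+\beta>0$, the last expression then has a non-zero term of order $|z|^{-n-1}$. This contradicts (\ref{EQ:exp1}), because $n+1<2n$.
\end{proof}

\subsection{Indices outside the Unit Interval}

For $a\notin[0,1]$ the exponent $b=-a/\bar a$ in (\ref{EQ:letter}) is positive and different from one, and the index $\bar a$ has exponent $1/b$.
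The absence of non-trivial relations between affine maps and positive powers is the subject of deep theorems of \cite{White} and \cite{Cohen} for
rational exponents, extended to other exponents by \cite{Pan}. We claim no novelty for that principle.
The exponents in our words alternate, and this allows a short direct proof of the instance we need.

Let $P_r$ denote the germ of $x\mapsto x^r$ at $x=1$, with $P_r(1)=1$.

\begin{lemma}\label{LEM:mono}
Let $m\ge2$ and $r_1,\ldots,r_m\in(0,\infty)\setminus\{1\}$. Let $L_1,\ldots,L_{m-1}$ be non-constant affine maps with $L_j(1)=1$ and $L_j(0)\ne0$. Assume that
\begin{enumerate}
\item[(i)] if $j<m$ and $r_j=1/n$ for an integer $n$, then $r_{j+1}$ is an integer and $r_{j+1}\ge n$;
\item[(ii)] $r_{m-1}$ and $r_m$ are not both integers.
\end{enumerate}
Then $P_{r_m}\circ L_{m-1}\circ\cdots\circ L_1\circ P_{r_1}$ is not affine.
\end{lemma}

\begin{proof}
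Let $x_1$ be the independent variable, $y_j=P_{r_j}(x_j)$ and $x_{j+1}=L_j(y_j)$.
We construct connected Riemann surfaces $X_1,\ldots,X_m$, with base points, such that the germs $x_1,\ldots,x_j$ extend to holomorphic functions on $X_j$.
Call $\eta\in\mathbb C$ a \emph{simple value} of a function if it is attained at some point with non-zero derivative.
Let $E_j$ be the set of complex numbers that are not simple values of $x_j$ on $X_j$. We arrange that one of the following holds:
\begin{enumerate}
\item[(A)] $E_j\subseteq\{e\}$ for some $e\ne0$;
\item[(B)] $r_{j-1}=1/n$ for an integer $n$, and $E_j$ is contained in a set of $n$ points with non-zero sum.
\end{enumerate}
By (i), alternative (A) holds whenever $r_j$ is not an integer. In that case $x_j$ has a simple zero on $X_j$.
Start with $X_1=\mathbb C$, for which $E_1$ is empty. The inductive step has three cases.

Suppose that $r_j=N$ is an integer, and take $X_{j+1}=X_j$. If $\eta\ne0$ is not a simple value of $y_j$, then all its $N$-th roots lie in $E_j$.
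These are $N\ge2$ points with sum zero. This is impossible under (A), and also under (B), where $N\ge n$. So $E_{j+1}\subseteq\{L_j(0)\}$.

Suppose that $r_j=1/n$ for an integer $n$. Remove the multiple zeros of $x_j$ from $X_j$, and let $X_{j+1}=\{(\xi,y):y^n=x_j(\xi)\}$, with $y_j=y$.
This surface is smooth. It is connected, since a loop around a simple zero of $x_j$ permutes the sheets cyclically.
Every $\eta$ with $\eta^n\ne e$, including $\eta=0$, is a simple value of $y_j$.
So $E_{j+1}$ is contained in $\{L_j(\eta):\eta^n=e\}$, a set of $n$ points with sum $nL_j(0)\ne0$.

In the remaining case let $X_{j+1}=\{(\xi,\zeta):\exp\zeta=x_j(\xi)\}$, with $y_j=\exp(r_j\zeta)$. The simple zero again makes this surface connected.
Let $\eta\ne0$. As $1/r_j$ is not an integer, $\exp\zeta$ takes at least two values on the solutions of $\exp(r_j\zeta)=\eta$.
One of them differs from $e$, so $\eta$ is a simple value of $y_j$. Hence $E_{j+1}\subseteq\{L_j(0)\}$, and the construction is complete.

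Let $j$ be the last position at which $r_j$ is not an integer. By (ii), $j\in\{m-1,m\}$.
Hence $y_m=\Pi(y_j)$, where the polynomial $\Pi(y)$ is $y$ or $L_{m-1}(y)^{r_m}$. In both cases $\Pi'(0)\ne0$.
Continuation along a loop in $X_j$ around a simple zero of $x_j$ fixes $x_1$ and multiplies $y_j$ by $\omega=\exp(2\pi ir_j)\ne1$.
If $y_m$ were affine in $x_1$, we would get $\Pi(\omega y)=\Pi(y)$ identically, and so $\Pi'(0)=0$.
\end{proof}

\begin{proposition}\label{PROP:outer}
Words of the form $(a,w_1)(\bar a,w_2)\cdots(a,w_{m-1})(\bar a,w_m)$, with $a\notin[0,1]$ and $m\ge2$ even, have pairwise different conjugates near zero.
\end{proposition}

\begin{proof}
By (\ref{EQ:letter}), such a word has conjugate
\begin{equation}\label{EQ:chain}
h_W=B\circ P_{1/b}\circ L_{m-1}\circ P_b\circ\cdots\circ P_{1/b}\circ L_1\circ P_b\circ A,
\end{equation}
where $A(u)=1-\bar aw_1u$, $B(y)=(y-1)/(\bar aw_m)$ and $L_j(y)=1-(w_{j+1}/w_j)(y-1)$.
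Each $L_j$ and its inverse fix $1$ and do not fix $0$.

Suppose that $h_W=h_{W'}$ for a different word $W'$, whose data we mark with primes. Then $A'\circ h_{W'}^{-1}\circ h_W\circ A^{-1}$ is affine.
It is a composition of powers with exponents
$$
b,\ 1/b,\ \ldots,\ b,\ 1/b,\quad b',\ 1/b',\ \ldots,\ b',\ 1/b',
$$
and the two blocks are joined by the affine map $J=(B')^{-1}\circ B$, which fixes $1$.
Note that an alternating sequence of exponents satisfies (i) and (ii).

\emph{Case 1: $b=b'$.} Then $a=a'$. First cancel the longest common final segment. The remainders are non-empty, and end with letters of the same index
and different weights $w,w'$. The joining map is now $y\mapsto1+(w'/w)(y-1)$, which does not fix $0$, and the exponents alternate throughout.
This contradicts Lemma \ref{LEM:mono}.

\emph{Case 2: $b\ne b'$ and $J$ is not the identity.} Then $J(0)\ne0$. Label the words so that $b$ is not an integer or, if both exponents are integers, so that $b<b'$.
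Conditions (i) and (ii) hold, and we again have a contradiction.

\emph{Case 3: $b\ne b'$, $J$ is the identity, and $1/b,1/b'$ are not both integers.} The two middle powers merge, leaving the exponents
$$
b,\ 1/b,\ \ldots,\ b,\quad b'/b,\quad 1/b',\ b',\ \ldots,\ 1/b'.
$$
The last two are $(b',1/b')$ or $(b'/b,1/b')$, so (ii) holds under either labelling. Label the words so that $b<b'$.
Since $b'/b>1$, condition (i) can fail only if $b=1/n$ for an integer $n$ and $nb'$ is not an integer $\ge n$.
If this happens, exchange the words. The three middle exponents become $b',\,1/(nb'),\,n$.
Here $1/b'$ is not an integer, and $nb'<n$ if $nb'$ is an integer. So (i) holds, and Lemma \ref{LEM:mono} gives a contradiction.

\emph{Case 4: $b=1/n$ and $b'=1/n'$ for integers $n>n'\ge2$.} Now $h_W$ is algebraic. We claim that each of its branches at infinity has a Puiseux expansion
\begin{equation}\label{EQ:puiseux}
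\lambda u\left(1+Cu^{-1/n}+O(u^{-2/n})\right),\qquad\lambda\ne0,
\end{equation}
and that $C\ne0$ for some branch. This suffices, since by the same claim every branch of $h_{W'}$ is of the form $\lambda u(1+O(u^{-1/n'}))$.

Non-constant affine maps preserve the form (\ref{EQ:puiseux}) and the value of $C$, because $n\ge2$.
Let $x$ have this form, and let $y^n=x$, so that $y\sim\rho u^{1/n}$ with $\rho^n=\lambda$. For $l_0,l_1\ne0$,
$$
(l_0+l_1y)^n=l_1^n\,x\Big(1+\frac{l_0}{l_1y}\Big)^n
$$
has the form (\ref{EQ:puiseux}), with $C$ replaced by $C+nl_0/(l_1\rho)$. By (\ref{EQ:chain}), this proves the first part of the claim.

For the second part, apply the construction in the proof of Lemma \ref{LEM:mono} to (\ref{EQ:chain}), with $x_1=A(u)$.
The elements of the field $F=\mathbb C(u,y_1,\ldots,y_{m-2})$ are meromorphic on $X_{m-1}$, where $x_{m-1}\in F$ has a simple zero.
By Eisenstein's criterion at that zero, $Y^n-x_{m-1}$ is irreducible over $F$.
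A fixed $\mathbb C(u)$-embedding of $F$ into the Puiseux series in $1/u$ therefore extends to $F(y_{m-1})$ in $n$ ways, one for each $\rho$.
These extensions give branches of $h_W$ with $n$ different values of $C$, at most one of which is zero.
\end{proof}

\subsection{Recovering the Tuning Parameters}\label{SEC:recover}

\begin{proof}[Proof of Theorem \ref{THM:main}]
The rules have been verified above. We first recover $\alpha$ and $d$. Since $d$ has weight one, as $\epsilon\to0$ we have
$$
D_{\alpha,d}\big((q+\epsilon,\bar q-\epsilon),(q,\bar q)\big)\sim\tfrac{1+\alpha}2\,\epsilon^2\left(q^{\alpha-1}+\bar q^{\,\alpha-1}\right).
$$
The growth of the coefficient as $q\to0$ shows that $\alpha=\alpha'$, and then that the constant multiple is one. Next,
$$
D_{\alpha,d}\big((\epsilon x,1-\epsilon x),(\epsilon y,1-\epsilon y)\big)
=\frac{\epsilon^{1+\alpha}}{1+\alpha}\,d(x^{1+\alpha},y^{1+\alpha})+\frac{1+\alpha}2\,\epsilon^2(x-y)^2+o(\epsilon^2).
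$$
As $\alpha\le1$, this gives $d=d'$. It remains to recover a reduced list from its cost. There are four types of reduced lists:
\begin{center}
\begin{tabular}{ll}
(I) $0<a<1$; & (II) $a=1$ and $k\ge1$;\\
(III) $a\notin[0,1]$ and $k\ge1$; & (IV) $a\notin(0,1)$ and $k=0$.
\end{tabular}
\end{center}

\emph{The cost determines the type.} The value $s_a(0,1)$ is finite exactly when $a>0$, and $s_a(1,0)$ is finite exactly when $a<1$.
Taking $z=y$ or $z=x$ in the definition of $M_\tau$ gives
\begin{equation}\label{EQ:bound}
M_\tau d\le\min\{d/\bar\tau,\ d^*/\tau\}.
\end{equation}
Hence $d(0,1)+d(1,0)$ is infinite for type IV only. For type III the interval $I_d$ is bounded below.
If $a>1$, this is already true of the first letter. If $a<0$, the first map tends to $-\infty$ at $-\infty$, and the domain of the second is bounded below.
For types I and II, $I_d$ contains $(-\infty,0]$. For type I, $h_d$ approaches its limit at $-\infty$ at a power rate, by (\ref{EQ:peel}).
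For type II the word has the form $(1,p)U$, so $h_d(u)=h_U((e^{pu}-1)/p)$ and
\begin{equation}\label{EQ:exprate}
h_d(u)-h_d(-\infty)\sim Ce^{pu},\qquad u\to-\infty,\quad C>0 .
\end{equation}

\emph{Types I, III and IV.} The costs $s_a$ are distinct, since $\phi''(t)=t^{a-2}$; this settles type IV.
By (\ref{EQ:fold}), the word of a list has $2^k$ letters, whose indices alternate between $a$ and $\bar a$.
For types I and III, Propositions \ref{PROP:inner} and \ref{PROP:outer} show that the cost determines this word, and hence $a$ and $k$.
Its first $2^j$ letters are a multiple of the word of $[a;\tau_1,\ldots,\tau_j]$.
So (\ref{EQ:fold}) gives $w_{2^j}/w_1=\tau_j/\bar\tau_j$, which determines each $\tau_j$.

\emph{Type II.} By (\ref{EQ:fold}) and the first identity in (\ref{EQ:merge}), we have $[1;\tau_1,\ldots,\tau_j]=(1,p_j)V_j(0,q_j)$.
Here $p_1=\bar\tau_1$, $q_1=\tau_1$, the word $V_1$ is empty and, with $\tau=\tau_{j+1}$,
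\begin{equation}\label{EQ:rec}
p_{j+1}=\bar\tau p_j,\qquad q_{j+1}=\tau p_j,\qquad V_{j+1}=(\bar\tau V_j)\,(\tau,q_j)\,(\tau V_j^*).
\end{equation}
Applying (\ref{EQ:exprate}) to $d$ and to $d^*$ determines $p_k$ and $q_k$. Cancel the two end letters.
All indices of $V_k$ lie in $(0,1)$, so Proposition \ref{PROP:inner} determines $V_k$ up to merging adjacent letters of index $\frac12$.

If $V_k$ is empty, then $k=1$ and $\tau_1=q_1$. Otherwise its first letter has index $\tau_2$ and weight $p_k\tau_1/(\bar\tau_1\bar\tau_2)$,
and its second letter, if any, has index $\tau_3$. Because the list is reduced, the first letter is not merged. It therefore determines $\tau_2$ and $\tau_1$.

Now lay the letters of $(1,p_k)V_k(0,q_k)$ end to end, starting at the origin. Give a letter of weight $w$ a left-closed, right-open interval of length $w/p_k$.
Let $\sigma$ be the step function equal to the index of each letter on its interval. Merging does not change $\sigma$, so $d$ determines $\sigma$.
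By (\ref{EQ:rec}), the word begins with $p_k/p_j$ times $(1,p_j)V_j$, and hence
$$
\sigma\Big(\frac{1-q_j}{p_j}\Big)=\begin{cases}\tau_{j+1},&j<k,\\ 0,&j=k.\end{cases}
$$
The argument of $\sigma$ depends only on $\tau_1,\ldots,\tau_j$. So the remaining $\tau_j$, and the length $k$, are determined inductively.
\end{proof}

\section{Infinitely Many Rounds and the $S$-Hellinger Distance}\label{SEC:limit}

Although the families keep growing, an individual sequence of rounds usually approaches one fixed divergence.
Let $H(x,y)=s_{1/2}(x,y)=2(\sqrt x-\sqrt y)^2$, so that $D_{\alpha,H}$ is the $S$-Hellinger distance of \cite{GHMBP}.
The following result allows unequal and varying weights, and makes no metric assumption.

\begin{theorem}\label{THM:limit}
Let $d$ be a cost of weight one with $\min\{d(0,1),d(1,0)\}<\infty$. Let $\tau_1,\tau_2,\ldots\in(0,1)$, and put $d^{(k)}=M_{\tau_k}\cdots M_{\tau_1}d$.
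\begin{enumerate}
\item If $\sum_k\tau_k\bar\tau_k=\infty$, then $\sup_{x\ne y}|d^{(k)}(x,y)/H(x,y)-1|\to0$. Consequently $D_{\alpha,d^{(k)}}/D_{\alpha,H}\to1$
uniformly over all pairs of densities with $0<D_{\alpha,H}<\infty$.
\item If $\sum_k\tau_k\bar\tau_k<\infty$, $d$ is real analytic and $d^{(k)}\to H$ pointwise, then $d^{(k)}=H$ for some $k$.
\end{enumerate}
In particular, for $d=s_a$, we have $d^{(k)}\to H$ if and only if $\sum_k\tau_k\bar\tau_k=\infty$, or $a=\frac12$, or $(a,\tau_1)=(0,\frac12)$.
\end{theorem}

\begin{proof}
\emph{Part 1.} By (\ref{EQ:bound}), after replacing $d$ by $d^{(1)}$ we may assume that $d(0,1)$ and $d(1,0)$ are both finite.
Since $d/H\to1$ as $x/y\to1$, there are constants with $0<c_0\le d/H\le C_0$, and the same bounds hold for $d^*$. Expanding the definition gives
$$
d^{(k)}(x,y)=\min\sum_{j=1}^{2^k}\frac{e_j(\zeta_{j-1}^2,\zeta_j^2)}{w_j},
$$
where the minimum is over positive chains with $\zeta_0=\sqrt x$ and $\zeta_{2^k}=\sqrt y$. Here $e_j\in\{d,d^*\}$, $\sum w_j=1$, and
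$\omega_k:=\max_jw_j=\prod_{i\le k}\max(\tau_i,\bar\tau_i)\to0$.
Reversing the chain if necessary, assume that $x<y$. Put $\Delta=\sqrt y-\sqrt x$ and $\Delta_j=\zeta_j-\zeta_{j-1}$.
Fix $\epsilon\in(0,1)$. There is a $\rho>0$, depending only on $d$ and $\epsilon$, such that $e_j(\zeta_{j-1}^2,\zeta_j^2)$ lies between
$2(1-\epsilon)\Delta_j^2$ and $2(1+\epsilon)\Delta_j^2$ whenever $0\le\Delta_j\le\rho\zeta_j$. Call such a step short.

For the upper bound take $\Delta_j=w_j\Delta$. This gives $d^{(k)}\le C_0H$. Moreover $\zeta_j\ge(w_1+\cdots+w_j)\Delta$, so a step that is not short has
$w_1+\cdots+w_j<\omega_k/\rho$. Such steps have total weight at most $\omega_k/\rho$, and so
$$
d^{(k)}\le(1+\epsilon+C_0\omega_k/\rho)H .
$$
For the lower bound take a minimizing chain. By Lemma \ref{LEM:comp} each point lies strictly between its neighbours or equals both, so the chain increases.
From $2c_0\Delta_j^2/w_j\le d^{(k)}(x,y)\le2C_0\Delta^2$ we get $\Delta_j\le\kappa_k\Delta$, where $\kappa_k=(C_0\omega_k/c_0)^{1/2}\to0$.
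A step that is not short has $\zeta_j<\kappa_k\Delta/\rho$, so such steps have total length at most $\kappa_k\Delta/\rho$.
Once $\kappa_k<\rho$, the Cauchy--Schwarz inequality over the short steps gives
$$
d^{(k)}\ge(1-\epsilon)(1-\kappa_k/\rho)^2H .
$$
Both bounds are uniform in $x$ and $y$, which proves Part 1.

\emph{Part 2.} Leading perturbations add when maps tangent to the identity are composed. So by (\ref{EQ:rules}) and $M_\tau H=H$,
if $h_d=h_H+Cu^{j+1}+O(u^{j+2})$ with $j\ge2$, then
\begin{equation}\label{EQ:mult}
h_{M_\tau d}=h_H+C\left(\bar\tau^{\,j}-(-\tau)^j\right)u^{j+1}+O(u^{j+2}).
\end{equation}
Suppose that no $d^{(k)}$ equals $H$. Analyticity is preserved by Lemma \ref{LEM:comp}. After discarding finitely many rounds, we may therefore assume that all
$\tau_k\ne\frac12$ and that $h_d$ has the above form with $C\ne0$. The factors $|\bar\tau_k^{\,j}-(-\tau_k)^j|$ are non-zero and equal $1+O(\tau_k\bar\tau_k)$,
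so their infinite product is positive. Hence the coefficient of $u^{j+1}$ in $h_{d^{(k)}}-h_H$ does not tend to zero.

On the other hand, choose $\varrho>0$ so small that $h_d$ and $h_{d^*}$ are holomorphic on $|u|\le2\varrho$ and satisfy $|h(u)-u|\le|u|^2/(4\varrho)$ there.
A factor of weight $w\le1$ moves a point of this disc by at most $w\varrho$. The weights sum to one, so every $h_{d^{(k)}}$ is holomorphic and bounded by $2\varrho$ on $|u|<\varrho$.
Pointwise convergence of the convex functions $d^{(k)}(\cdot,1)$ to $H(\cdot,1)$ implies locally uniform convergence of the functions and their derivatives.
So $h_{d^{(k)}}\to h_H$ on a real neighbourhood of zero. By Vitali's theorem all Taylor coefficients converge, a contradiction.

The last assertion follows from Theorem \ref{THM:main}, since a list with all $\tau_i\in(0,1)$ reduces to $[\frac12]$ only in the two stated cases.
\end{proof}

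\begin{remark}[Non-smooth fixed points]
Smoothness on the diagonal cannot be omitted from Part 1. Let $L$ be the even function with $L(0)=0$ that interpolates $s^2/2$ linearly between the points $2^j$, $j\in\mathbb Z$.
It is convex, and $L(2s)=4L(s)$. Define
$$
d(x,y)=\inf\int_0^1z(t)\,L\big(z'(t)/z(t)\big)\,dt,
$$
over positive Lipschitz paths from $x$ to $y$. The integrand is jointly convex in $(z,z')$, so $d$ is convex; it is also symmetric and homogeneous of degree one.
Splitting a path at $t=\frac12$ and rescaling time gives $d(x,y)=2\inf_z[d(x,z)+d(z,y)]$, that is, $M_{1/2}d=d$.
For $s>0$, truncating a path to $[1,e^s]$ does not increase the integral. Jensen's inequality and the path $z(t)=e^{st}$ then give
$L(s)\le d(1,e^s)\le e^sL(s)$. As $L(s)/s^2$ has no limit at zero, $d$ is not a multiple of $H$.
\citet[Remark 2]{DP} asked whether the metric assumption can be removed from the characterization of fixed points quoted in Section \ref{SEC:intro}.
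This example shows that it cannot.
\end{remark}

\section{Estimating Equations of the Iterated Families}\label{SEC:est}

Consider a smooth model $\{f_\theta\}$ of positive probability vectors on a finite sample space, and let $\hat g$ be a positive estimate of $g$.
Differentiating $D_{\alpha,d}(\hat g,f_\theta)$ gives the estimating equation
$$
\sum K(\delta)\,f_\theta^{1+\alpha}\,\nabla\log f_\theta=0,\qquad
\delta=\frac{\hat g}{f_\theta}-1,\qquad K(\delta)=\frac{v_d\big((1+\delta)^{1+\alpha}\big)}{1+\alpha}.
$$
The function $K$ plays the role of the residual adjustment function of \cite{Lindsay}. Its curvature at zero and its boundedness can be read off at every level.

\begin{proposition}
Let $d=[a;\tau_1,\ldots,\tau_k]$ be reduced, with $a=(1+\gamma)/(1+\alpha)$. Then $K(0)=0$, $K'(0)=1$ and
$$
K''(0)=\frac{\alpha-1}2+\Big(\gamma-\frac{\alpha-1}2\Big)\prod_{i=1}^k(1-2\tau_i).
$$
Moreover, $K$ is bounded on $(-1,\infty)$ if and only if $k\ge1$ and $\gamma\notin[-1,\alpha]$.
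\end{proposition}

\begin{proof}
By (\ref{EQ:letter}), $h_{s_a}'''(0)=2-a$. So (\ref{EQ:mult}) with $j=2$ gives $h_d'''(0)=\frac32-(a-\frac12)\prod(1-2\tau_i)$.
From $h_d'(u_d(t))=t$ and $v_d'=tu_d'$ we get $v_d'(1)=1$ and $v_d''(1)=1-h_d'''(0)$. The formulas follow, since $K''(0)=(1+\alpha)v_d''(1)+\alpha$.

The range of $v_d$ is $-I_{d^*}$, and $d^*$ has the same type as $d$ in the sense of Section \ref{SEC:recover}.
This range is therefore unbounded for types I and II. For type IV, $v_d(t)$ is $(t^a-1)/a$ or $\log t$, which is unbounded.
For type III, $I_{d^*}$ is bounded below, and convexity gives $v_d\ge-d(0,1)>-\infty$.
\end{proof}

The GSD parameters that performed best in the simulations of \cite{GB} have $\gamma>\alpha$ and $0<\tau<1$.
They lie in the bounded class, and so does every divergence obtained from them by further rounds.

\section{Concluding Remarks}\label{SEC:conclusion}

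Model adequacy tests generate a strictly increasing hierarchy of divergence families, with one new parameter at each round.
The rules in Table \ref{TAB:rules} account for all of its repetitions. Any sequence of rounds with $\sum\tau_k\bar\tau_k=\infty$ returns in the limit
to the $S$-Hellinger distance.

These results concern the optimization problem and the divergences it produces. We have not shown that later rounds give better estimators in finite samples,
and we have not derived the null distribution of the adequacy test. It would also be of interest to classify the divergences obtained when each round uses
two unrelated members of the hierarchy, as Theorem \ref{THM:MAT} permits. Proposition \ref{PROP:inner} does this when all indices lie in $(0,1)$.

\begin{thebibliography}{99}

\bibitem[Basu et al.(1998)]{BHHJ}
Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence.
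\emph{Biometrika} 85, 549--559.

\bibitem[Cohen(1995)]{Cohen}
Cohen, S. D. (1995). The group of translations and positive rational powers is free. \emph{Quart. J. Math. Oxford} 46, 21--93.

\bibitem[Cressie and Read(1984)]{CR}
Cressie, N. and Read, T. R. C. (1984). Multinomial goodness-of-fit tests. \emph{J. Roy. Statist. Soc. B} 46, 440--464.

\bibitem[De Ponti(2020)]{DP}
De Ponti, N. (2020). Metric properties of homogeneous and spatially inhomogeneous $F$-divergences.
\emph{IEEE Trans. Inform. Theory} 66. Numbering as in arXiv:1902.06305.

\bibitem[Ghosh and Basu(2018)]{GB}
Ghosh, A. and Basu, A. (2018). A new family of divergences originating from model adequacy tests and application to robust statistical inference.
\emph{IEEE Trans. Inform. Theory} 64. arXiv:1611.05224.

\bibitem[Ghosh et al.(2017)]{GHMBP}
Ghosh, A., Harris, I. R., Maji, A., Basu, A. and Pardo, L. (2017). A generalized divergence for statistical inference. \emph{Bernoulli} 23, 2746--2783.

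\bibitem[Hodges and Lehmann(1954)]{HL}
Hodges, J. L. and Lehmann, E. L. (1954). Testing the approximate validity of statistical hypotheses. \emph{J. Roy. Statist. Soc. B} 16, 261--268.

\bibitem[Hurewicz and Wallman(1941)]{HW}
Hurewicz, W. and Wallman, H. (1941). \emph{Dimension Theory}. Princeton University Press.

\bibitem[Liero et al.(2018)]{LMS}
Liero, M., Mielke, A. and Savar\'e, G. (2018). Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures.
\emph{Invent. Math.} 211, 969--1117.

\bibitem[Lindsay(1994)]{Lindsay}
Lindsay, B. G. (1994). Efficiency versus robustness: the case for minimum Hellinger distance and related methods. \emph{Ann. Statist.} 22, 1081--1114.

\bibitem[Liu and Lindsay(2009)]{LL}
Liu, J. and Lindsay, B. G. (2009). Building and using semiparametric tolerance regions for parametric multinomial models. \emph{Ann. Statist.} 37, 3644--3659.

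\bibitem[Nielsen(2021)]{Nielsen}
Nielsen, F. (2021). On a variational definition for the Jensen--Shannon symmetrization of distances based on the information radius.
\emph{Entropy} 23, 464. arXiv:2102.09728.

\bibitem[Panazzolo(2018)]{Pan}
Panazzolo, D. (2018). ${\rm PSL}(2,\mathbb C)$, the exponential and some new free groups. \emph{Quart. J. Math.} 69. arXiv:1509.00783.

\bibitem[Park and Basu(2003)]{PB}
Park, C. and Basu, A. (2003). The generalized Kullback--Leibler divergence and robust inference. \emph{J. Stat. Comput. Simul.} 73, 311--332.

\bibitem[Rockafellar(1970)]{Rock}
Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem[Sibson(1969)]{Sibson}
Sibson, R. (1969). Information radius. \emph{Z. Wahrsch. Verw. Gebiete} 14, 149--160.

\bibitem[White(1988)]{White}
White, S. (1988). The group generated by $x\mapsto x+1$ and $x\mapsto x^p$ is free. \emph{J. Algebra} 118, 408--422.

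\end{thebibliography}

\end{document}
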